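# Tight Oracle Complexity of Variance-Reduced Conditional Gradient Methods for Nonconvex Optimization over Bounded Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many oracle calls are needed to reach Frank-Wolfe gap $\epsilon$ over a set of fixed diameter $D$. For an average of $N$ individually $L$-smooth nonconvex functions on a ball, the answer is $\Theta(N+\min\{\sqrt N\kappa^2,\kappa^3\})$, where $\kappa=LD^2/\epsilon$. Thus the rate $N+\sqrt N\epsilon^{-2}$ stated for the ALFCG method of Yuan (2026) is optimal for $N\le\kappa^2$, but can be improved by a factor of up to $N^{1/6}$ for larger $N$. This is one case of a formula that is tight in the number of components, the noise level, the initial gap, and both the average and individual smoothness constants. The lower bound holds for all randomized algorithms, even with function values and sample reuse, and needs only polylogarithmic dimension. It is sharp up to absolute constants on nuclear norm balls and on $\ell_p$ balls with $p\ge2$, and up to logarithms on simplices and the remaining $\ell_p$ balls. The hard instance combines a smooth binary counter with a noisy lookup table.

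## 1. Introduction

We consider the composite problem
$$\min_{x\in\mathcal X\subset\mathbb R^d}F(x):=f(x)+h(x),\qquad f(x)=\begin{cases}\frac1N\sum_{i=1}^N f_i(x)&\text{(Finite-Sum)}\\ \mathbb E_\xi[f_\xi(x)]&\text{(Expectation).}\end{cases}\tag{1}$$
Here $\mathcal X$ is compact and convex with diameter $D$, the term $h$ is closed and convex, and $f$ is smooth but may be nonconvex. The goal is a point with Frank-Wolfe gap at most $\epsilon$.

**Motivation.** Yuan (2026) states three rates for the adaptive conditional gradient framework ALFCG:

- $\mathcal O(N+\sqrt N\epsilon^{-2})$ for finite sums;
- $\tilde{\mathcal O}(\sigma^2\epsilon^{-4}+\epsilon^{-2})$ under average smoothness;
- $\tilde{\mathcal O}(\sigma\epsilon^{-3}+\epsilon^{-2})$ under individual smoothness.

That paper calls them optimal by comparison with the unconstrained lower bounds of Arjevani et al. (2023). For the first and third rates, this comparison leaves the question open.

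To see why, let $B$ be the cost of one accurate gradient estimate. In the hard instances of Fang et al. (2018) and Arjevani et al. (2023) for variance reduction, the mean $f$ is only $\mathcal O(L/\sqrt B)$-smooth. On a set of diameter $D$, one full Frank-Wolfe step reduces the suboptimality of such a function to $\mathcal O(LD^2/\sqrt B+\epsilon)$. Plain mini-batching then finishes in $\mathcal O(B+L^2D^4\epsilon^{-2})$ calls. So these instances lose the factor $\sqrt N$, or $\sigma/\epsilon$, once the diameter is fixed.

**Contributions.** We settle the question with a different construction.

**(a) Finite sums.** With $\kappa=LD^2/\epsilon$, the complexity on a ball is
$$\Theta\big(N+\min\{\sqrt N\kappa^2,\ \kappa^3\}\big).$$
The usual rate is therefore suboptimal exactly when $\kappa^2\ll N\ll\kappa^4$. No such range exists in the unconstrained problem.

**(b) One formula for all settings.** Theorems 5.4 and 5.5 give matching bounds in all the parameters of Section 3. In particular, both noise-adaptive rates of ALFCG are optimal, up to their logarithms, jointly in $\epsilon$ and $\sigma=\mathcal O(1)$.

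**(c) Prescribed feasible sets.** The lower bound applies to any set with an orthogonal projection that contains a ball of squared-logarithmic dimension. This covers both constraints used in the experiments of Yuan (2026), as well as the simplex.

**Organization.** Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 presents the hard instance and a matching algorithm. Section 5 states their guarantees, and Section 6 concludes. All proofs are in the Appendix.

## 2. Related Work

**Conditional Gradient Upper Bounds.** Reddi et al. (2016) obtained the rate $\epsilon^{-4}$. Recursive estimators give $N+\sqrt N\epsilon^{-2}$ and $\epsilon^{-3}$ (Yurtsever et al., 2019; Zhang et al., 2020), and Yuan (2026) studies step sizes that do not use $L$. Our algorithm adds one fixed SVRG control variate (Johnson and Zhang, 2013) to the SPIDER method of Yurtsever et al. Nested control variates appear in Zhou et al. (2018). These ingredients are standard, and our main contribution is the lower bound.

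**Finite-Sum Lower Bounds.** Fang et al. (2018) and Zhou and Gu (2019) proved the unconstrained $\sqrt N\epsilon^{-2}$ bound under mean-squared smoothness. Peng et al. (2026) obtained it for randomized algorithms under individual smoothness. That is the closest finite-sum result. We borrow its idea of spreading a hidden direction weakly over all components.

**Expectation Lower Bounds.** Arjevani et al. (2023) treat unconstrained problems. Buzaglo and Kornowski (2026) prove an $\epsilon^{-4}$ bound on the Frank-Wolfe gap for zero-respecting algorithms, in a model without individual smoothness. Zhang et al. (2026) prove zeroth-order bounds on a ball whose radius grows like $1/\epsilon$. Like them, we use Gaussian directions of logarithmic dimension and a coupling with a truncated oracle. Soft projections with a confining term come from Carmon et al. (2020).

**Low-Dimensional Constructions.** Stationarity with exact oracles in fixed dimension is studied by Vavasis (1993), Bubeck and Mikulincer (2020), and Hollender and Zampetakis (2023). The preprint arXiv:2612.42959 uses recursive hard instances in that setting.

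We know of no earlier proof that the factor $\sqrt N$ is necessary at fixed diameter, even under mean-squared smoothness. Table 1 in Appendix A lists the resulting rates.

## 3. Assumptions and Preliminaries

• **Assumptions.** All norms are Euclidean. We write $N=\infty$ for the expectation setting. For a finite sum, $\xi$ is uniform on $[N]$.

**Assumption 3.1 (Problem Class).** The following hold on $\mathcal X$.

(a) *Average smoothness:* $\nabla f$ is $\ell$-Lipschitz.

(b) *Individual smoothness:* every $\nabla f_\xi$ is $L$-Lipschitz, where $L\ge\ell$.

(c) *Variance:* $\mathbb E\nabla f_\xi=\nabla f$ and $\mathbb E\|\nabla f_\xi-\nabla f\|^2\le\sigma^2$.

(d) *Initial gap:* a given $x_0\in\mathcal X\cap\operatorname{dom}h$ satisfies $F(x_0)-\min_{\mathcal X}F\le\Delta$.

Setting $L$, $\sigma$ or $\Delta$ to $\infty$ removes the corresponding bound. We require $N<\infty$ or $\sigma<\infty$.

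• **Oracles.** One call returns $f_\xi(x)$ and $\nabla f_\xi(x)$. In a finite sum the algorithm chooses $\xi$. In the expectation setting it may draw a new sample or reuse an old one. The algorithm knows $\mathcal X$, $h$ and all parameters. Our upper bound accesses $\mathcal X$ and $h$ only through
$$\operatorname{LMO}(g)\in\arg\min_{v\in\mathcal X}\ \langle g,v\rangle+h(v).$$

• **Complexity Measure.** The Frank-Wolfe gap is
$$\mathcal G(x)=\max_{v\in\mathcal X}\ \langle\nabla f(x),x-v\rangle+h(x)-h(v).$$

**Definition 3.2 (Oracle Complexity).** $\mathsf Q(\mathcal X)$ is the smallest number of calls with which some randomized algorithm, on every instance satisfying Assumption 3.1, returns $x\in\mathcal X$ with $\mathcal G(x)\le\epsilon$ with probability at least $2/3$.

**Definition 3.3 (Projection Radius).** $r_n(\mathcal X)$ is the largest radius of a ball contained in $P\mathcal X$, over all $P\in\mathbb R^{n\times d}$ with orthonormal rows. It is nonincreasing in $n$.

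For $r>0$, define
$$B_r=\min\Big\{N,\,1+\frac{\sigma^2r^2}{\epsilon^2}\Big\},\qquad M_r=\min\Big\{B_r,\,\frac{L^2r^4}{\epsilon^2}\Big\},\qquad \Delta_r=\min\{\Delta,\ell r^2\},$$
and
$$\mathcal C(r)=B_r+\frac{\Delta_r r^2}{\epsilon^2}\min\big\{\ell M_r,\ L\sqrt{M_r}\big\}.\tag{2}$$
For $0<\theta\le1$ we have $\theta^8\mathcal C(r)\le\mathcal C(\theta r)\le\mathcal C(r)$. In our results, $\mathcal O$, $\Omega$ and $\Theta$ hide only absolute constants.

## 4. The Proposed Construction

The instance poses $T$ estimation problems in sequence, each costing $\Omega(m)$ calls. A classical chain stores every solved problem, so it needs radius $\sqrt T$. We solve all the problems in the same two blocks of coordinates and record progress in a binary counter. The counter is common to all components, so it may have large curvature $K$. This reduces the radius to $\mathcal O(1+\sqrt{T/K})$.

### 4.1 Registers and Keys

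Fix integers $J\ge0$ and $m,k\ge1$, and a real $K\ge1$. Put $T=2^J$. The variable
$$w=(y_0,z_0,\dots,y_J,z_J)$$
consists of *registers* $y_j,z_j\in\mathbb R^k$. Level $j$ has scale $\rho_j$, where $\rho_0=1$ and $\rho_j=\sqrt{2^j/K}$ for $j\ge1$.

Fix a smooth, concave, nondecreasing function $\phi$ with $\phi(r)=r$ on $[0,0.96]$ and $\phi=1$ on $[2,\infty)$. Define
$$\pi(z)=\phi(\|z\|)\frac{z}{\|z\|},\qquad \omega(z)=\int_0^{\|z\|}\phi(r)\,dr,$$
with $\pi(0)=0$. Then $\nabla\omega=\pi$ and $\|\pi\|\le1$. The first two derivatives of $\pi$ are bounded independently of $k$.

Take a complete binary tree with $T$ leaves at level $0$ and root $\star$ at level $J$. An internal node $I$ has left child $I^-$ and right child $I^+$. Each node $I$ at level $j$ has two *keys* $a_I,b_I\in\mathbb R^k$ and two *readings*
$$\alpha_I=\langle a_I,\pi(y_j/\rho_j)\rangle,\qquad \beta_I=\langle b_I,\pi(z_j/\rho_j)\rangle.$$
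Each leaf also has $m$ *rows* $\zeta_{I,1},\dots,\zeta_{I,m}$, which determine its second key:
$$b_I=m^{-1/2}\sum_{i=1}^m\zeta_{I,i}.$$
The rows and all other keys are independent $\mathcal N(0,\mathrm{Id}/k)$ vectors.

A draw is *valid* if all keys and rows have norm in $[0.99,1.01]$, and $\langle a_I,a_{I'}\rangle\le0.01$ for distinct leaves. In that case $\|a_I+a_{I'}\|\le1.5$, so
$$\text{at every point, at most one leaf has }\alpha_I>0.75.\tag{3}$$

### 4.2 The Binary Counter

Fix smooth nondecreasing functions $\chi_1,\chi_2,\chi_3:\mathbb R\to[0,1]$ that rise from $0$ to $1$ on $[0.75,0.8]$, $[0.8,0.85]$ and $[0.85,0.9]$, respectively. Set
$$A=300\|\chi_3'\|_\infty,\qquad H_0=4A,\qquad H_j=2H_{j-1}+8A\,2^{j/2}.$$
Summing the recursion gives $H_j\le24A\,2^j$.

For a leaf, let $\Psi_I=E_I=A(\alpha_I+2)$. For a node at level $j\ge1$, let
$$\Psi_I=(1-\chi_2(\alpha_I))\Psi_{I^-}+\chi_3(\alpha_I)\Psi_{I^+}+E_I,\tag{4}$$
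where
$$\begin{aligned}E_I={}&H_{j-1}\chi_2(\alpha_I)+A2^{j/2}\big[\chi_1(\alpha_I)+(1-\chi_1(\alpha_I))\chi_3(\beta_{I^-})\big](\alpha_I+2)\\&+A2^{j/2}\chi_3(\alpha_I)\chi_3(\beta_{I^+})(\beta_I+2).\end{aligned}$$
The counter is $\Psi=\Psi_\star$.

A large $\beta_I$ signals that node $I$ is finished. Finishing the left child creates a slope in $\alpha_I$. Raising $\alpha_I$ replaces the left subtree by a constant and hands its registers to the right subtree. Finishing the right child then creates a slope in $\beta_I$.

### 4.3 The Noisy Lookup Table

For $i\in[m]$, define
$$\Gamma_i(w)=2\sqrt m\sum_{I\text{ leaf}}\chi_3(\alpha_I)\langle\zeta_{I,i},\pi(z_0)\rangle .$$
The average of these functions is $\Gamma=2\sum_{I\text{ leaf}}\chi_3(\alpha_I)\beta_I$. Thus $a_I$ acts as an address. Once it is placed in $y_0$, the average pushes $z_0$ toward $b_I$, while one component exposes only one row.

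The hard components and their mean are
$$\Phi_i=U-\Psi-\Gamma_i,\qquad\Phi=U-\Psi-\Gamma,$$
with the confining term
$$U(w)=\sum_{j=0}^J2^{j/2}\big(\omega(y_j/\rho_j)+\omega(z_j/\rho_j)\big).$$

### 4.4 A Matching Algorithm

On a bounded set, $\nabla f_\xi(x)-\nabla f_\xi(x_0)$ has norm at most $LD$. One accurate gradient at $x_0$ can therefore serve as an anchor for the whole run.

Let $\nu=\epsilon/(12D)$. A *direct estimate* of a gradient uses all $N$ components or $\max\{1,\lceil\sigma^2/\nu^2\rceil\}$ samples, whichever is cheaper.

> **Algorithm 1: Anchored SPIDER Conditional Gradient.**
>
> Set $\eta=\nu/(\ell D)$, $q=\max\{1,\lceil\ell\sqrt{M_D}/L\rceil\}$ and $S=\lceil16\Delta_D/(\eta\epsilon)\rceil$.
>
> Compute a direct estimate $\bar g$ at $x_0$. Put $x_1=x_0$ if $\Delta\le\ell D^2$, and $x_1=\operatorname{LMO}(\bar g)$ otherwise.
>
> For $t=1,\dots,S$:
>
> **S1)** If $q$ divides $t-1$, let $g_t$ be the cheaper of two estimates: a direct estimate at $x_t$, or $\bar g$ plus the average of $\nabla f_\xi(x_t)-\nabla f_\xi(x_0)$ over $\lceil L^2D^2/\nu^2\rceil$ fresh samples.
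>
> **S2)** Otherwise, let $g_t$ be $g_{t-1}$ plus the average of $\nabla f_\xi(x_t)-\nabla f_\xi(x_{t-1})$ over $\lceil qL^2/\ell^2\rceil$ fresh samples.
>
> **S3)** Set $v_t=\operatorname{LMO}(g_t)$ and $x_{t+1}=x_t+\eta(v_t-x_t)$.
>
> Return a uniformly random point among $x_1,\dots,x_S$.

## 5. Oracle Complexity

**Notation.** Expanding (4) gives $\Psi=\sum_IW_IE_I$. Here $W_I$ has one factor for each proper ancestor $I'$ of $I$. The factor is $1-\chi_2(\alpha_{I'})$ for a left turn and $\chi_3(\alpha_{I'})$ for a right turn. The *active path* starts at the root and turns left at $I$ exactly when $\alpha_I\le0.85$.

We order the readings recursively. A leaf contributes $\alpha_I,\beta_I$. An internal node contributes its left subtree, then $\alpha_I$, then its right subtree, then $\beta_I$.

### 5.1 Initial Analysis of the Hard Instance

We proceed in three steps. First, we study the counter as a function of its readings. Second, we bound the geometry of $\Phi$. Third, we show that the keys must be learned in order.

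**Lemma 5.1** (Proof in Appendix C.1). *Regard the readings as independent variables, restricted to $[-2,2]$ in parts (a)–(c).*

*(a) $\Psi$ is nondecreasing in every reading, and $0\le\Psi\le H_J$.*

*(b) If $I$ is off the active path, then $W_I$ and all its derivatives vanish, and $\partial\Psi/\partial\alpha_I=\partial\Psi/\partial\beta_I=0$.*

*(c) If $\beta_\star\le0.9$, one of the following holds.*

- *(i) Some reading on the active path, other than the leaf's $\beta$, is at most $0.9$. The partial derivative of $\Psi$ in that reading is at least $A2^{j/2}$, where $j$ is its level.*
- *(ii) The active leaf satisfies $\alpha_I>0.9\ge\beta_I$.*

*(d) Fix a leaf $I$, and call $\beta_I$ and all later readings hidden. On the set where all hidden readings are at most $0.75$, the function $\Psi$ does not depend on them.*

Part (c) of the next lemma is what excludes stationary points on the boundary of the feasible set.

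**Lemma 5.2** (Proof in Appendix C.2). *There is an absolute constant $C_0\ge1$ such that every valid draw satisfies the following at every $w$.*

*(a) $\|\nabla^2(U-\Psi)\|,\|\nabla^2\Phi\|\le C_0K$ and $\|\nabla\Gamma_i\|,\|\nabla^2\Gamma_i\|\le C_0\sqrt m$.*

*(b) $\Phi(0)-\inf\Phi\le C_0T$ and $\|\nabla\Phi\|\le C_0\sqrt{KT}$.*

*(c) $\langle\nabla\Phi(w),w\rangle\ge-C_0(1+\sqrt{T/K})\,\|\nabla\Phi(w)\|$.*

*(d) If $\beta_\star\le0.9$, then $\|\nabla\Phi(w)\|\ge1/10$.*

**Lemma 5.3** (Proof in Appendix C.3). *Let $k=\lceil C\log(2Tm)\rceil$ for a sufficiently large absolute constant $C$. Suppose a randomized algorithm makes $T\lceil m/4\rceil$ queries $(w,i)$, and receives the values and gradients of $\Psi$ and $\Gamma_i$ separately. With probability at least $0.9$, the draw is valid and $\beta_\star<0.75$ at every query.*

### 5.2 Analysis of the Lower Bound

Rescaling the construction gives our main result.

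**Theorem 5.4** (Proof in Appendix D). *There is an absolute constant $c>0$ with the following property. Suppose $\epsilon\le c\Delta_R$, and $r_n(\mathcal X)\ge R$ for some $n\ge c^{-1}\log^2(2+\mathcal C(R))$. Then*
$$\mathsf Q(\mathcal X)\ge c\,\mathcal C(R).$$
*The hard instances have $h=0$, infinitely differentiable components, and $\|\nabla f\|\le\ell D$.*

**Remark.** ❶ The instances satisfy the bounded-gradient assumption of Yuan (2026) with $G=\ell D$. ❷ The bound holds even if the algorithm may project onto $\mathcal X$ and query outside it. ❸ It also applies to guarantees on the expected average gap, by returning a random iterate and using Markov's inequality.

### 5.3 Analysis of the Upper Bound

**Theorem 5.5** (Proof in Appendix E). *Suppose $\epsilon\le\Delta_D$. Algorithm 1 returns $x$ with $\mathbb E\,\mathcal G(x)\le\epsilon/3$. It uses $\mathcal O(\mathcal C(D))$ oracle calls and $\mathcal O(\ell\Delta_DD^2/\epsilon^2)$ LMO calls. Hence $\mathsf Q(\mathcal X)=\mathcal O(\mathcal C(D))$.*

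### 5.4 Analysis for Standard Feasible Sets

It remains to compare $r_n(\mathcal X)$ with $D$.

**Lemma 5.6** (Proof in Appendix F). *Let $d\ge2n$.*

*(a) For $\ell_p$ balls with $2\le p\le\infty$, and for nuclear norm balls with at least $n$ columns, $r_n=\Omega(D)$.*

*(b) For the probability simplex and for $\ell_p$ balls with $1\le p<2$, $r_n\ge D/(2\sqrt n)$.*

*(c) If every affine subspace of dimension $n-1$ is at distance at least $\delta>0$ from some point of $\mathcal X$, then $r_n(\mathcal X)\ge\delta/(n+1)$.*

Theorems 5.4 and 5.5 and the scaling property of (2) now give the final statement.

**Corollary 5.7.** *Let $n=\lceil c^{-1}\log^2(2+\mathcal C(D))\rceil$ and $d\ge2n$, and let $c'$ be a sufficiently small absolute constant.*

*(a) For the sets of Lemma 5.6(a) and $\epsilon\le c'\Delta_D$, we have $\mathsf Q(\mathcal X)=\Theta(\mathcal C(D))$.*

*(b) For the sets of Lemma 5.6(b) and $\epsilon\le c'\Delta_D/n$, the complexity lies between $\Omega(\mathcal C(D)/n^4)$ and $\mathcal O(\mathcal C(D))$.*

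**Remark.** ❶ *Finite sums.* Taking $\ell=L$ and $\sigma=\Delta=\infty$ gives $\Theta(N+\min\{\sqrt N\kappa^2,\kappa^3\})$. The saving over $N+\sqrt N\kappa^2$ is largest at $N=\kappa^3$, where it is of order $N^{1/6}$.

❷ *Noise.* For $N=\Delta=\infty$ and $\ell=L=D=1$, the complexity is
$$\Theta\big((1+\sigma^2)\epsilon^{-2}+\min\{\sigma,1\}\epsilon^{-3}\big).$$
The coefficient of $\epsilon^{-3}$ is linear in small $\sigma$ and then saturates.

❸ *Average versus individual smoothness.* The two entries of the minimum in (2) correspond to the settings of ALFCG-MVR1 and ALFCG-MVR2. When both constants are available, no hybrid improves on the better of the two anchored rates by more than a constant factor.

## 6. Conclusions

The finite-sum rate stated for ALFCG is optimal when $N\le(LD^2/\epsilon)^2$. Its two stochastic rates are optimal, up to logarithms, at bounded noise. For more components or larger noise, a fixed anchor gives the best possible improvement under individual smoothness. Algorithm 1 uses the problem parameters, so we make no claim about adapting to them. The logarithmic gap for the simplex and for $\ell_p$ balls with $p<2$ is not resolved here.

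# Appendix

Appendix A compares the rates, and Appendix B gives two supporting lemmas. Appendices C–F prove the results of Sections 5.1–5.4.

## A. Comparison with the Rates of ALFCG

**Table 1.** Rates on the sets of Corollary 5.7(a). The diameter and the relevant smoothness constant equal $1$, and $\Delta=\infty$.

| Setting | Headline rate in Yuan (2026) | Minimax rate |
|---|---|---|
| Deterministic | $\mathcal O(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ |
| Finite-sum | $\mathcal O(N+\sqrt N\epsilon^{-2})$ | $\Theta(N+\min\{\sqrt N\epsilon^{-2},\epsilon^{-3}\})$ |
| Average smoothness | $\tilde{\mathcal O}(\sigma^2\epsilon^{-4}+\epsilon^{-2})$ | $\Theta(\sigma^2\epsilon^{-4}+\epsilon^{-2})$ |
| Individual smoothness | $\tilde{\mathcal O}(\sigma\epsilon^{-3}+\epsilon^{-2})$ | $\Theta(\min\{\sigma,1\}\epsilon^{-3}+(1+\sigma^2)\epsilon^{-2})$ |

## B. Supporting Lemmas

**Lemma B.1.** *If $\|u\|\ge0.98$, $\mu\ge2$ and $\langle u,\pi(z)\rangle\le0.91$, then $g=\mu\nabla\pi(z)u-\pi(z)$ satisfies $\|g\|\ge1/10$.*

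*Proof.* Let $r=\|z\|$. If $r\le0.96$, then $g=\mu u-z$, so $\|g\|\ge1$.

Otherwise write $e=z/r$ and $u=\theta e+u_\perp$ with $u_\perp\perp e$. Since $\phi(r)\ge0.96$, we have $\theta\le0.95$. Moreover,
$$g=\big(\mu\phi'(r)\theta-\phi(r)\big)e+\mu\frac{\phi(r)}r u_\perp.$$
If $\mu\phi'(r)\theta\le\phi(r)/2$, the first term has norm at least $0.48$.

If not, then $\theta>0$ and $\|u_\perp\|\ge\sqrt{0.98^2-0.95^2}\ge\theta/4$. Concavity gives $\phi(r)/r\ge\phi'(r)$. The second term therefore has norm at least $\mu\phi'(r)\theta/4\ge\phi(r)/8\ge0.12$. ∎

**Lemma B.2** (Standard Gaussian tails). *There is an absolute $c_0>0$ such that, for $g\sim\mathcal N(0,\mathrm{Id}/k)$ and any fixed $\|z\|\le2$,*
$$\Pr\big(|\|g\|-1|>0.01\big)\le2e^{-c_0k},\qquad\Pr\big(\langle g,z\rangle>0.01\big)\le e^{-c_0k}.$$

## C. Proofs for Section 5.1

### C.1 Proof of Lemma 5.1

**Part (a).** We use induction on the level, the claim being clear for leaves. The sum
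$$(1-\chi_2(\alpha_I))\Psi_{I^-}+\chi_2(\alpha_I)H_{j-1}$$
lies in $[0,H_{j-1}]$. It is nondecreasing in every reading because $\Psi_{I^-}\le H_{j-1}$.

The bracket in $E_I$ equals $1-(1-\chi_1(\alpha_I))(1-\chi_3(\beta_{I^-}))$. So the remaining terms are products of nonnegative nondecreasing functions. Their sum is at most $H_{j-1}+8A2^{j/2}$.

**Part (b).** The factor of $W_I$ at the first turn off the active path is zero. A smooth monotone function with values in $[0,1]$ is flat wherever it vanishes. This proves the claim about $W_I$.

The reading $\alpha_I$ occurs only in terms containing $W_I$. The reading $\beta_I$ also occurs in $W_{I'}E_{I'}$, where $I'$ is the parent. If $I'$ is inactive, then $W_{I'}=0$. If $I'$ is active, this occurrence is multiplied by $1-\chi_1(\alpha_{I'})=0$ when $I$ is the left child, and by $\chi_3(\alpha_{I'})=0$ when $I$ is the right child.

**Part (c).** Walk down the active path while maintaining $W_I=1$ and $\beta_I\le0.9$. Both hold at the root. By the monotonicity in Part (a), each of the last two terms of $E_I$ gives a lower bound on the partial derivatives of $\Psi$. At an internal node there are three cases.

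- If $0.8\le\alpha_I\le0.9$, the bracket equals $1$, so (i) holds for $\alpha_I$.
- If $\alpha_I<0.8$, then $W_{I^-}=1$. If $\beta_{I^-}>0.9$, the bracket equals $1$ and (i) holds for $\alpha_I$. Otherwise move to $I^-$.
- If $\alpha_I>0.9$, then $W_{I^+}=1$. If $\beta_{I^+}>0.9$, then (i) holds for $\beta_I$. Otherwise move to $I^+$.

If the walk reaches a leaf, then $\partial\Psi/\partial\alpha_I=A$. Thus (i) holds if $\alpha_I\le0.9$, and (ii) holds otherwise.

**Part (d).** The set is convex, so it suffices to show that each hidden partial derivative vanishes on it. All three functions $\chi_i$ are zero and flat at a hidden reading. In particular, a hidden $\beta$ has no effect through the parent's term. This settles the $\beta$ readings of leaves.

Every other hidden reading has a hidden predecessor. There are three cases.

- For $\alpha_{I'}$ with $I'$ internal, the predecessor is the left child's $\beta$. The partial derivative contains the factor $\chi_3(\beta)=0$.
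- For $\beta_{I'}$ with $I'$ internal, the same holds with the right child's $\beta$.
- For $\alpha_{I'}$ with $I'$ a leaf, the predecessor is $\alpha_{I''}$, where $I'$ is the leftmost leaf of the right subtree of $I''$. Then $W_{I'}$ contains the factor $\chi_3(\alpha_{I''})=0$. ∎

### C.2 Proof of Lemma 5.2

**Part (a).** Fix a direction $e$, and let $e_i$ be the norm of its part at level $i$. A reading at level $i$ has first and second directional derivatives $\mathcal O(e_i/\rho_i)$ and $\mathcal O(e_i^2/\rho_i^2)$. Also, $1/\rho_i\le\sqrt K\,2^{-i/2}$ for all $i\ge0$.

For $I$ at level $j$, the term $W_IE_I$ involves at most two readings from each level $i\ge j-1$, and no others. The factors of $W_I$ lie in $[0,1]$ and depend on distinct readings. Hence all first and second partial derivatives of $W_IE_I$ in the readings are $\mathcal O(2^j)$. For absolute constants $C,C'$, we obtain
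$$\begin{aligned}|\nabla^2\Psi[e,e]|&\overset{①}{\le}C\sum_{j=0}^J2^j\Big(\sum_{i\ge j-1}\frac{e_i}{\rho_i}\Big)^2\\&\le CK\sum_{j=0}^J\Big(\sum_{i\ge j-1}2^{(j-i)/2}e_i\Big)^2\overset{②}{\le}C'K\|e\|^2.\end{aligned}$$
Step ① uses Lemma 5.1(b), by which only one node per level contributes. Step ② is Young's convolution inequality with a summable geometric kernel.

The Hessian of $U$ is block diagonal, with blocks of norm $\mathcal O(2^{j/2}/\rho_j^2)=\mathcal O(K)$. By (3), at most one leaf contributes to the table at any point. So $\Gamma$ and its first two derivatives are $\mathcal O(1)$, and those of $\Gamma_i$ are $\mathcal O(\sqrt m)$.

**Part (b).** The bound on values follows from $U\ge U(0)=0$, $0\le\Psi\le24AT$ and $|\Gamma|\le3$. The estimates in Part (a) give
$$\|\nabla\Psi\|=\mathcal O\Big(\sum_j2^j\sqrt{K/2^j}\Big)=\mathcal O(\sqrt{KT}).$$
Finally, $\|\nabla U\|\le\sqrt{2(J+1)K}$.

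**Part (c).** Consider a register $y_j$; the argument for $z_j$ is the same. If $\|y_j\|\ge2\rho_j$, its readings are constant in the radial direction, while $U$ increases. Then $\langle\nabla_{y_j}\Phi,y_j\rangle\ge0$. Otherwise this inner product is at least $-2\rho_j\|\nabla\Phi\|$. Sum over the registers and use $\sum_j\rho_j=\mathcal O(1+\sqrt{T/K})$.

**Part (d).** Apply Lemma 5.1(c). In case (i), select the register of the reading found there. In case (ii), select $z_0$. Let $j$ be its level, and let $z$ be the register divided by $\rho_j$.

By Lemma 5.1(b), only the active key contributes to the gradient of $\Psi$ in this register. The corresponding block of $-\nabla\Phi$ has the form
$$\frac{2^{j/2}}{\rho_j}\big(\mu\nabla\pi(z)u-\pi(z)\big),$$
with $\mu$ and $u$ as follows.

- In case (i) with $j\ge1$, the table does not involve this register. So $u$ is the active key and $\mu\ge A$.
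- In case (i) with $j=0$, we have $\mu\ge A$. By (3), the table adds at most one vector $2\chi_3'(\alpha_{I'})\beta_{I'}a_{I'}$ to $\mu a_I$. Its norm is at most $3\|\chi_3'\|_\infty=A/100$, so $\|u-a_I\|\le0.01$.
- In case (ii), (3) shows that the table contributes exactly $2b_I$. The counter contributes a nonnegative multiple of $b_I$. So $u=b_I$ and $\mu\ge2$.

Lemma B.1 applies in each case, and $2^{j/2}/\rho_j\ge1$. ∎

### C.3 Proof of Lemma 5.3

Number the leaves $1,\dots,T$ from left to right. Divide the queries into $T$ stages of $\lceil m/4\rceil$ queries each. In stage $\tau$, call $\beta_\tau$ and all later readings hidden. The reading $\beta_\star$ is hidden in every stage.

**A truncated oracle.** In stage $\tau$, answer $(w,i)$ using $\Psi$ with its hidden readings replaced by $0$, and $\Gamma_i$ with its sum restricted to leaves $1,\dots,\tau$. This answer depends only on the non-hidden keys, the rows of earlier leaves, and the single row $\zeta_{\tau,i}$.

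If all hidden readings at $w$ are below $0.75$, this answer equals the true one. For $\Psi$, this is Lemma 5.1(d). For $\Gamma_i$, every omitted leaf has $\chi_3(\alpha_I)=0$ near $w$. It therefore suffices to bound the hidden readings in a run against the truncated oracle. When they all stay below $0.75$, the two runs coincide.

**The exposed rows.** Generate each row of leaf $\tau$ when it is first needed. In order of exposure, the rows are independent Gaussians, whichever indices the algorithm chooses. Before any query of stage $\tau$, at most $m/4$ of them have been exposed.

For each $p\le m/4$, the sum of the first $p$ rows divided by $\sqrt m$ has the law of $\sqrt{p/m}\,g$, with $g$ as in Lemma B.2. Except with probability $\mathcal O(Tm)e^{-c_0k}$, all these sums have norm at most $0.51$.

**The hidden readings.** Condition on the algorithm's random seed and on all keys and rows used in previous answers. The next query is then fixed. Each hidden key other than $b_\tau$ still has law $\mathcal N(0,\mathrm{Id}/k)$. The key $b_\tau$ is its exposed part plus a centered Gaussian with covariance at most $\mathrm{Id}/k$.

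Since $\|\pi\|\le1$, each unexposed contribution to a reading exceeds $0.01$ with probability at most $e^{-c_0k}$. There are at most $Tm$ queries and $4T$ keys. Thus all hidden readings are at most $0.52$, except with probability $\mathcal O(T^2m)e^{-c_0k}$.

By Lemma B.2, the draw is invalid with probability $\mathcal O(T^2+Tm)e^{-c_0k}$. For large $C$, these failure probabilities sum to at most $0.1$. ∎

## D. Proof of Theorem 5.4

We choose a small absolute constant $c_1$ in terms of $C_0$, and then choose $c$ sufficiently small.

**Matching the number of components.** Both instances below have $m\le N$ components, each a common part plus an index-dependent part. If $N=\infty$, let $\xi$ be uniform on $[m]$. Allowing the algorithm to choose $\xi$ can only help it.

If $N<\infty$, repeat each component $\lfloor N/m\rfloor$ times, and multiply its index-dependent part by $N/(m\lfloor N/m\rfloor)\in[1,2]$. Give the remaining components only the common part. This preserves the mean. If $m=1$, all components coincide and the variance is zero.

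**The term $B_R$.** Let $m=\max\{1,\lfloor c_1B_D\rfloor\}$, and let $e$ be a unit vector along a diameter of $\mathcal X$. For independent standard normal scalars $\zeta_i$, put
$$f_i(x)=\frac{300\epsilon}{D}\sqrt m\,\zeta_i\langle e,x\rangle,\qquad Z=m^{-1/2}\sum_i\zeta_i.$$
The mean has slope $300\epsilon Z/D$. With probability at least $0.97$, we have $0.01\le|Z|\le10$ and $\sum_i\zeta_i^2\le100m$.

On this event the initial gap is at most $3000\epsilon\le\Delta$, and $\|\nabla f\|\le\ell D$. If $m\ge2$, the variance is $\mathcal O(m\epsilon^2/D^2)\le\sigma^2$. The instance is thus admissible. The values of $\langle e,x\rangle$ fill an interval of length $D$, and an output in the wrong half has gap at least $150\epsilon|Z|>\epsilon$.

Suppose the algorithm sees $\lfloor m/100\rfloor$ of the $\zeta_i$. Their contribution $Z_1$ to $Z$ satisfies $\mathbb E|Z_1|\le0.1$. The remainder is an independent centered normal variable of variance at least $0.99$. So each sign of $Z$ has conditional probability at least $1/2-|Z_1|/2$.

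The instance is therefore admissible and the algorithm fails with probability at least $0.45-0.03>1/3$. Hence $\mathsf Q(\mathcal X)\ge m/100=\Omega(B_D)$, and $B_D\ge B_R$.

**The main term.** Now set
$$m=\max\{1,\lfloor c_1M_R\rfloor\},\qquad\gamma=\frac{40\epsilon}R,\qquad\lambda=3C_0\gamma\max\Big\{\frac1\ell,\frac{\sqrt m}L\Big\},$$
$$K=\frac{\lambda\ell}{3C_0\gamma}\ge1,\qquad T_*=\frac{c_1\Delta_R}{\gamma\lambda}.$$
Since $m=\Theta(M_R)$, the quantity
$$T_*m=\frac{c_1\Delta_R}{3C_0\gamma^2}\min\{\ell m,L\sqrt m\}\tag{5}$$
has the same order as the second term of $\mathcal C(R)$. If $T_*<1$, it is $\mathcal O(B_R)$, and the previous paragraph finishes the proof.

Otherwise, let $T$ be the largest power of two not exceeding $T_*$, and choose $k$ as in Lemma 5.3. The construction has dimension $2k(J+1)=\mathcal O(\log^2(2Tm))\le n$. So there are a matrix $P$ with orthonormal rows and a point $x_0\in\mathcal X$ such that $P(\mathcal X-x_0)$ contains the ball of radius $R$ about the origin of that space. Define
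$$f_i(x)=\gamma\lambda\,\Phi_i(w),\qquad w=P(x-x_0)/\lambda.$$

**Admissibility.** For a valid draw, Lemma 5.2 gives the following bounds, including the factor of at most $2$ from matching the number of components.

- The mean has smoothness constant at most $\gamma C_0K/\lambda=\ell/3$.
- Each component has smoothness constant at most $\ell/3+2\gamma C_0\sqrt m/\lambda\le L$.
- If $m\ge2$, then $m\le2c_1\sigma^2R^2/\epsilon^2$. The noise has norm at most $3\gamma C_0\sqrt m\le\sigma$.
- The initial gap is at most $\gamma\lambda C_0T\le C_0c_1\Delta_R\le\Delta$.
- The gradient has norm at most $\gamma C_0\sqrt{KT}\le\sqrt{C_0c_1\ell\Delta_R}\le\ell D$.

**The Frank-Wolfe gap.** We have $\gamma/\ell\le40cR$. If $m\ge2$, we also have $\gamma\sqrt m/L\le40\sqrt{c_1}R$, while for $m=1$ the maximum in $\lambda$ equals $1/\ell$. In addition,
$$\frac{\lambda^2T}K=\frac{3C_0\gamma\lambda T}\ell\le3C_0c_1R^2.$$
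For small $c_1$ and $c$, these bounds give $\lambda C_0(1+\sqrt{T/K})\le R/2$. Whenever $\beta_\star\le0.9$, it follows that
$$\mathcal G(x)\overset{①}{\ge}\gamma\big(R\|\nabla\Phi(w)\|+\lambda\langle\nabla\Phi(w),w\rangle\big)\overset{②}{\ge}\frac{\gamma R}2\|\nabla\Phi(w)\|\overset{③}{\ge}2\epsilon.$$
Step ① maximizes over the ball inside $P(\mathcal X-x_0)$. Steps ② and ③ use Lemma 5.2(c) and (d).

Finally, consider an algorithm making fewer than $T\lceil m/4\rceil$ calls, and count its output as one more query. By Lemma 5.3, with probability at least $0.9$ the draw is valid and the output has gap at least $2\epsilon$. By averaging, the algorithm fails with this probability on some fixed valid draw. Hence $\mathsf Q(\mathcal X)\ge Tm/4\ge T_*m/8$. Together with (5) and the bound $\Omega(B_R)$, this proves the theorem. ∎

## E. Proof of Theorem 5.5

**Estimation error.** A direct estimate has mean squared error at most $\nu^2$. The noise in each fresh average has conditional mean zero, so squared errors add in expectation. An anchored estimate thus has error at most $2\nu^2$.

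Since $\|x_t-x_{t-1}\|\le\nu/\ell$, each execution of S2 adds at most $\nu^2/q$. Therefore $s_t=\|g_t-\nabla f(x_t)\|$ satisfies $\mathbb Es_t^2\le3\nu^2$.

**Initial gap.** Suppose $x_1=\operatorname{LMO}(\bar g)$. On $\mathcal X$, the function $f$ is within $\ell D^2/2$ of its linearization at $x_0$. The optimality of $x_1$ then gives
$$F(x_1)-\min_{\mathcal X}F\le\ell D^2+D\|\bar g-\nabla f(x_0)\|.$$
With either initialization, $\mathbb EF(x_1)-\min_{\mathcal X}F\le2\Delta_D$.

**Descent.** Smoothness of $f$, convexity of $h$ and optimality of $v_t$ give
$$F(x_{t+1})\le F(x_t)-\eta\,\mathcal G(x_t)+\eta Ds_t+\tfrac12\ell\eta^2D^2.$$
Summing and taking expectations yields
$$\frac1S\sum_{t=1}^S\mathbb E\,\mathcal G(x_t)\le\frac{2\Delta_D}{\eta S}+\Big(\sqrt3+\frac12\Big)D\nu\le\frac\epsilon8+\frac{2.24\,\epsilon}{12}<\frac\epsilon3.$$
Markov's inequality gives success probability at least $2/3$.

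**Cost.** We have $S=\mathcal O(\ell\Delta_DD^2/\epsilon^2)$. The anchor costs $\mathcal O(B_D)$ calls. Each of the $\lceil S/q\rceil$ executions of S1 costs $\mathcal O(M_D)$, and $M_D\le B_D$.

If $q=1$, then $\ell M_D\le L\sqrt{M_D}$, and the total is $\mathcal O(B_D+SM_D)$.

If $q\ge2$, then $L\sqrt{M_D}<\ell M_D$ and $q=\Theta(\ell\sqrt{M_D}/L)$. The total is
$$\mathcal O\Big(B_D+\frac{SM_D}q+\frac{SqL^2}{\ell^2}\Big)=\mathcal O\Big(B_D+\frac{SL\sqrt{M_D}}\ell\Big).$$
In both cases the cost is $\mathcal O(\mathcal C(D))$. ∎

## F. Proof of Lemma 5.6

**Part (a).** A nuclear norm ball of radius $\delta$ has diameter $2\delta$. Its matrices supported on the first row form a Euclidean ball of radius $\delta$.

For $p\ge2$, an $\ell_p$ ball of diameter $D$ contains the cube $\frac D{2\sqrt d}[-1,1]^d$. By Kashin (1977), there is a subspace of dimension $\lfloor d/2\rfloor$ on which $\|u\|_1\ge c_K\sqrt d\,\|u\|$, for an absolute constant $c_K>0$. On this subspace, the support function of the cube is at least $c_KD\|u\|/2$. The projection therefore contains a ball of radius $c_KD/2$.

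**Part (b).** For $p<2$, projecting onto $n$ coordinates gives a set containing the $\ell_1$ ball of radius $D/2$. For the simplex, the map $x\mapsto\big((x_{2j-1}-x_{2j})/\sqrt2\big)_{j\le n}$ gives the same $\ell_1$ ball. It contains the Euclidean ball of radius $D/(2\sqrt n)$.

**Part (c).** This is a classical comparison of radii; see Perel'man (1987). Choose an $n$-simplex of maximum volume in $\mathcal X$. It is nondegenerate by the hypothesis. Each vertex is a farthest point of $\mathcal X$ from the affine hull of the others, so every altitude is at least $\delta$. The centroid is then at distance at least $\delta/(n+1)$ from every facet. Projecting onto the affine hull of the simplex proves the claim. ∎
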